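# Position of the maximum for log-correlated fields with arbitrary microscopic structure: all limit laws, freezing and duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum of the sum of two independent fields on $\mathbb R^d$. The first is a star-scale invariant log-correlated Gaussian field with a smooth, radial, nonnegative, compactly supported kernel, cut off at a small scale. The second is stationary and finitely dependent at that scale, and otherwise arbitrary. We determine all subsequential limits of such landscapes. Apart from the constant $+\infty$, they are Poisson processes directed by mixtures of Gaussian multiplicative chaoses with parameters $0\le\beta\le1$. Centred at the median of its maximum, the landscape converges to the pure limit of parameter $\beta\in(0,1]$ if and only if the Gaussian part obeys the corresponding law of large numbers at the maximizer. For a fixed microscopic law this becomes a necessary and sufficient tail condition. We deduce freezing of the Gibbs measure under a moment condition. We also prove the classification of solutions of the star equation conjectured by Duplantier, Rhodes, Sheffield and Vargas, among finitely dependent solutions. On an interval, the moments computed by Fyodorov and Le Doussal at each $\beta\le1$ are those of the position of the maximum in one universality class.

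## 1. Introduction

A log-correlated field has a maximum only after it has been regularized. The physical theory of these maxima assumes that the regularization affects nothing but an additive constant. This idea goes back to the travelling wave analysis of Derrida and Spohn [1] and to the renormalization group of Carpentier and Le Doussal [2].

Fyodorov and Le Doussal [3] applied it to the *position* of the maximum. For each inverse temperature $\beta\le1$ they computed the moments of the averaged Gibbs measure $\overline{p_\beta}$ on an interval, by continuing the moments of the Jacobi ensemble to zero particles. The freezing-duality conjecture of [4] then predicts that the position of the maximum has law $\overline{p_1}$. The microscopic structure never enters their calculation, and they use the result for a non-Gaussian field as well.

Rigorous limit theorems have been obtained for particular microscopic structures. They cover Gaussian fields [5, 6, 7, 8] and the circular $\beta$-ensemble [9, 10], and they rest on sharp estimates down to the cutoff. The characterizations of multiplicative chaos in [8, 11, 12] assume a finite moment or a prescribed tail.

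The goal of this paper is to find which laws can occur when nothing is known about the microscopic structure except stationarity and finite range of dependence, and to find what selects among them. The whole family $\overline{p_\beta}$, $0<\beta\le1$, turns out to consist of laws of the position of a maximum. Every non-degenerate limit is built from the corresponding chaoses. Freezing is the fact that no parameter above $1$ appears.

On trees such questions concern a closed equation. There, domains of attraction were found by Bramson [13], superpositions of travelling waves were studied by Hamel and Nadirashvili [14], and fixed points were classified in [15, 16, 17]. Our results are counterparts for fields, where no closed equation is available.

## 2. Models, method and main results

### 2.1 The models

Write $|x|$ for the sup norm, $B(x,r)$ for the closed cube of radius $r$, and
$$\mathcal D=[0,1]^d,\qquad \ell_t=e^{-t/d}.$$
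Let $k$ be smooth, radial, nonnegative and positive definite, supported in the Euclidean unit ball, with $k(0)=1$. Let $X$ be the centred Gaussian field, continuous in $t$ and smooth in $x$, with
$$\mathbb E\,X_t(x)X_{t'}(x')=2\int_0^{t\wedge t'}k\big((x-x')/\ell_s\big)\,ds .\tag{1}$$
Put $\mathcal F_t=\sigma(X_s:s\le t)$ and $R_t=2t-X_t$. The *thickness* of a point $x$ is $\lim_t X_t(x)/2t$, when the limit exists.

The critical inverse temperature is $1$ in every dimension. We normalize the chaos measures as
$$D_\beta=\lim_{t\to\infty}\frac{e^{\beta X_t-\beta^2t}\,dx}{2(1-\beta)}\quad(|\beta|<1),\qquad D_1=\lim_{t\to\infty}R_t\,e^{X_t-t}\,dx .$$
The field $X'_s=(X_{t+s}-X_t)(\ell_t\,\cdot)$ is a copy of $X$ independent of $\mathcal F_t$, and its chaoses satisfy
$$D_\beta(dx)=e^{\beta X_t(x)-(1+\beta^2)t}\,D'_\beta(dx/\ell_t).\tag{2}$$

Let $\mathcal U$ be the space of upper semicontinuous functions $\mathbb R^d\to[-\infty,\infty]$. We say that $u_n\to u$ if
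$$\limsup_n\sup_Ku_n\le\sup_Ku\ \ \text{for compact }K,\qquad \liminf_n\sup_Gu_n\ge\sup_Gu\ \ \text{for open }G.$$
This makes $\mathcal U$ compact and metrizable [18]. A random field or measure has *range* $r$ if its restrictions to any two open sets at distance greater than $r$ are independent.

A **microscopic field** is a random element of $\mathcal U$ that is independent of $X$, has range $1$, and has a law invariant under $\mathbb Z^d$. We study
$$V_n(x)=X_{t_n}(x)+Y_n(x/\ell_{t_n}),\qquad t_n\to\infty,\tag{3}$$
where the $Y_n$ are arbitrary microscopic fields. They may be discrete, heavy tailed, equal to $-\infty$ off a lattice, or contain many further scales. Centring constants are absorbed in $Y_n$.

### 2.2 Results for the value and the position of the maximum

Let $\mu$ be a finite measure on $[0,1]$. Given $X$, take a Poisson process on $\mathbb R^d\times(-\infty,\infty]$ with intensity
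$$\Lambda_\mu\big(dx\times(v,\infty]\big)=\int e^{-\beta v}D_\beta(dx)\,\mu(d\beta).\tag{4}$$
Define $W_\mu(x)=v$ if $(x,v)$ is one of its points, and $W_\mu(x)=-\infty$ elsewhere. An atom of $\mu$ at $0$ produces points at height $+\infty$.

**Theorem 1 (all limit laws).** *For any sequence (3), every subsequence has a further subsequence along which $(X,V_n)$ converges in law, either to $(X,+\infty)$ or to $(X,W_\mu)$ for a finite measure $\mu$ on $[0,1]$. The limit law determines $\mu$, and every $\mu$ occurs.*

Suppose that $\mu\neq0$ and $\mu(\{0\})=0$. Let $\mathcal C$ be a closed cube and $f:\mathcal C\to[-\infty,\infty)$ a continuous background potential, not identically $-\infty$. Along the subsequence, the position and the value of the maximum of $V_n+f$ on $\mathcal C$ converge to $(x_m,V_m)$, where
$$\mathbb P(x_m\in dx,V_m\in dv\mid X)=e^{-Z(v)}\int\beta e^{\beta(f(x)-v)}D_\beta(dx)\,\mu(d\beta)\,dv\tag{5}$$
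and $Z(v)=\int\!\int_{\mathcal C}e^{\beta(f-v)}dD_\beta\,\mu(d\beta)$. If $\mu$ is a point mass at $\beta$, the law of $x_m$ is the averaged Gibbs measure
$$\overline{p_\beta}(dx)=\mathbb E\,\frac{e^{\beta f(x)}D_\beta(dx)}{\int_{\mathcal C}e^{\beta f}dD_\beta}.$$

For $\beta\in(0,1]$, define $c_\beta$ by $\mathbb E\,e^{-c_\beta D_\beta(\mathcal D)}=\frac12$, and put $W^{(\beta)}=W_{c_\beta\delta_\beta}$.

**Theorem 2 (a law of large numbers selects the limit).** *In (3), let $m_n$ be a median of $\sup_{\mathcal D}V_n$, assumed finite, and let $x_n$ maximize $V_n$ on $\mathcal D$. For $\beta\in(0,1]$, the pair $(X,V_n-m_n)$ converges in law to $(X,W^{(\beta)})$ if and only if*
$$X_{t_n}(x_n)/2t_n\to\beta\quad\text{in probability.}$$

In particular, tightness of the centred maximum is a conclusion and need not be assumed.

**Theorem 3 (domains of attraction).** *Let $Y$ be a fixed microscopic field such that $Y^*=\sup_{\mathcal D}Y$ satisfies $\mathbb P(Y^*<\infty)=1$ and $\mathbb P(Y^*>-\infty)>0$. Let $V_t=X_t+Y(\cdot/\ell_t)$, and let $m_t$ be a median of $\sup_{\mathcal D}V_t$. As $t\to\infty$, the pair $(X,V_t-m_t)$ converges in law*

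* *to $(X,W^{(1)})$ if and only if $\mathbb E\,e^{bY^*}<\infty$ for all $b\in(0,1)$;*
* *to $(X,W^{(\beta)})$, with $0<\beta<1$, if and only if $y^{-1}\log\mathbb P(Y^*\ge y)\to-\beta$ as $y\to\infty$.*

### 2.3 Freezing and duality for Gibbs measures

We write $\theta$ for the inverse temperature, keeping $\beta$ for the parameter of the chaos. Test functions $\varphi$ are continuous, nonnegative and compactly supported.

**Corollary 4 (freezing).** *Let $\theta\ge1$. Let $N$ be a nonzero random Radon measure, independent of $X$, of range $1$, with a law invariant under $\mathbb Z^d$. Suppose that $\mathbb E\,N(\mathcal D)^p<\infty$ for all $0<p<1/\theta$. Then for suitable constants $m_t$ the measures $G_t=e^{\theta(X_t-m_t)}N(dx/\ell_t)$ satisfy*
$$\mathbb E\,e^{-G_t(\varphi)}\to\mathbb E\exp\big(-c_1D_1(\varphi^{1/\theta})\big).$$
*A point of $\mathcal C$ sampled proportionally to $e^{\theta f}G_t$ converges in law to $\overline{p_1}$.*

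**Theorem 5 (the star equation).** *Let $\theta>0$ and $Q\in\mathbb R$. Let $M$ be a nonzero stationary random Radon measure of finite range such that, for some $t>0$,*
$$M\overset{\rm law}{=}e^{\theta(X_t-Qt)}M'(dx/\ell_t),\tag{6}$$
*where $M'$ is a copy of $M$ independent of $X$. Then $Q=\beta+1/\beta$ for some $0<\beta\le\min(1,\theta)$, and for some $c>0$*
$$\mathbb E\,e^{-M(\varphi)}=\mathbb E\exp\big(-cD_\beta(\varphi^{\beta/\theta})\big).\tag{7}$$
*Conversely, all these laws solve (6).*

The alternatives $\beta<1$ or $\beta=1$, and $\beta=\theta$ or $\beta<\theta$, give the four families conjectured in [19]. Solutions with a moment of order greater than one were classified in [11]. Some decorrelation hypothesis is necessary, since a solution multiplied by an independent random constant is again a solution.

The proof also shows that the averaged Gibbs measure of $e^{\theta f}M$ is $\overline{p_\beta}$, so it depends on $Q$ alone. For $Q=\theta+1/\theta$ this is the duality $\theta\to1/\theta$. For $Q=2$ it is freezing.

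### 2.4 Moments of the position on an interval

Let $d=1$. We add the large scales through an independent centred Gaussian process $X^-$ with $X^-(0)=0$ and
$$\mathbb E\big(X^-(x)-X^-(y)\big)^2=4\int_{-\infty}^0\big(1-k(e^s(x-y))\big)\,ds .$$
For $|x-y|\ge e^{-t}$, the increments of $U_t=X^-+X_t$ have variance $4\log(e^t|x-y|)+{\rm const}$. Thus $U_t$ is a regularization of the process studied in [3].

Let $\mathsf M_p(\kappa,a,b,n)$ be the mean of $y_1^p$ under the Jacobi law on $[0,1]^n$, with density proportional to $\prod_i y_i^a(1-y_i)^b\prod_{i<j}|y_i-y_j|^{2\kappa}$. It is a rational function of its four arguments, given in [3] as a sum over partitions.

**Corollary 6.** *Let $Y$ be independent of $X^-$ and lie in the domain of attraction of $W^{(\beta)}$ described in Theorem 3. Let $\bar a,\bar b\ge0$. The maximizer over $[0,1]$ of*
$$U_t(x)+Y(e^tx)+\bar a\log x+\bar b\log(1-x)$$
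*converges in law. The $p$-th moment of the limit is $\mathsf M_p(-\beta^2,\beta\bar a,\beta\bar b,0)$, and the rational function is regular at that point.*

With $Q=\beta+1/\beta$, the formulas of [3] give
$$\mathbb E\,x_m=\frac{Q+\bar a}{2Q+\bar a+\bar b},\qquad\text{and}\qquad {\rm Var}\,x_m=\frac{2Q^2+1}{4(6Q^2+1)}\quad\text{if }\bar a=\bar b=0.$$
So the values in Predictions 2 and 3 of [3], such as the variance $9/100$, hold for all these models whenever $Y^*$ has every exponential moment of order below $1$.

### 2.5 Method

We follow the path $s\mapsto R_s(x)$ of a high point $x$. The microscopic field is never estimated directly.

1. The fact that the maximum is not $+\infty$ already bounds the fine part of the landscape at every scale.
2. A Cameron–Martin shift shows that the path stays far from zero.
3. Together these show that high points are isolated, and that their expected number above a straight barrier is finite.
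4. Their conditional intensity is then a positive space-time harmonic function for killed Brownian motion. Such functions are explicit mixtures, which gives (4).

Barriers and Bessel paths are standard tools [5, 13, 19]. Killed harmonic functions were used on trees by Alsmeyer and Mallein [16] to identify fixed points. The known Gaussian facts that we need are listed as (A1)–(A4) in Appendix A.

## 3. Calculations along the path of a high point

### 3.1 Landscapes

For a random $V\in\mathcal U$ put $V^{>t}=V-X_t$. We call $V$ a **landscape of depth $T\le\infty$** if, for every finite $t\le T$, the family $\big(V^{>t},(X_s-X_t)_{s\ge t}\big)$

* (L1) is independent of $\mathcal F_t$;
* (L2) has range $\ell_t$;
* (L3) has a law invariant under $\ell_T\mathbb Z^d$, or under $\mathbb R^d$ if $T=\infty$.

The field (3) has depth $t_n$. Throughout this section we assume that, for some cube $B$ and some $\delta>0$,
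$$\mathbb P\big(\sup_BV\le0\big)\ge\delta .\tag{8}$$
We fix a compact set $K$, a level $v\in\mathbb R$ and a number $A>0$. Constants may depend on $d,k,B,\delta,K,v,A$, but not otherwise on $V$, and not on $t$ or $T$. "With high probability" means with probability tending to one as $t\to\infty$.

### 3.2 A bound on the fine part

**Lemma 7.** *There is $t_0$ such that, for $t_0\le t\le T$ and all $x$,*
$$\mathbb P\Big(\sup_{B(x,\ell_t)}V^{>t}\ge-2t+t^{1/20}\Big)\le t^{-2}.$$

*Proof.* Put $t'=t-(d+3)\log t$. Let $y$ maximize $X_{t'}$ on the cube concentric with $B$ and half its size. By (A2) and (A4), with high probability $X_{t'}\ge2t-C\log t$ on $B'=B(y,\ell_{t'}/t)\subset B$.

Given $\mathcal F_{t'}$, the field $X_t-X_{t'}$ near $y$ is a rescaled copy of $X_{t-t'}$. By (A1) it is at least $-C\log t$ on $B'$ with high probability. Hence $X_t>2t-t^{1/20}$ on $B'$ with high probability.

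The cube $B'$ has radius $t^{3/d}\ell_t$. It therefore contains $ct^3$ translates of $B(x,\ell_t)$ by the group in (L3), at mutual distances greater than $\ell_t$. If the event in the statement occurs in one of them, then $\sup_BV>0$. Writing $q$ for its probability, we obtain
$$\delta\le o(1)+(1-q)^{ct^3}.$$
So $q\le Ct^{-3}$. ∎

### 3.3 Repulsion from the barrier

**Lemma 8.** *Let $T=\infty$. There is $r_0=r_0(d,k)$ such that the following holds for each closed cube $\mathcal C$ of side at most $r_0$. With high probability, the set $\mathcal C\cap\{V\ge v\}$ is either empty or contains a point with $R_t(x)\ge2t^{2/5}$.*

*Proof.* Choose $c_0$ such that $|1-k(y)|\le c_0|y|/(2d)$ for all $y$, and let $r_0=e^{-c_0/d}$. Divide $\mathcal C$ into congruent closed cells of side between $\ell_{2t}/2$ and $\ell_{2t}$. Split the cells into a bounded number of classes, so that distinct cells of one class are at distance at least $\ell_{2t-2c_0}$. Order each class.

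For the cell with centre $z$, let $E_z$ be the event that it is the first cell of its class to meet $\{V\ge v\}$. Then $\sum_z\mathbb P(E_z)\le C$.

For $0<H\le\sqrt t$, let $\psi$ be affine on $[0,t]$ and on $[t,2t]$, with
$$\psi(0)=0,\qquad\psi(t)=-H,\qquad\psi(2t)=c_0H/t .$$
For large $t$ we have $|\dot\psi|\le2H/t$. For $s\le2t$, shift $X_s(x)$ by $\int_0^s\dot\psi(r)k((x-z)/\ell_r)\,dr$, and keep $V^{>2t}$ fixed. This raises $R_t(z)$ by $H$, and it adds to $V$ the function
$$h(x)=\int_0^{2t}\dot\psi(r)\,k((x-z)/\ell_r)\,dr .$$
Define $s_x$ by $\ell_{s_x}=|x-z|$. The kernel vanishes for $r\ge s_x$, so the choice of $c_0$ gives
$$|h(x)-\psi(s_x\wedge2t)|\le c_0H/t .$$
On the cell of $z$ we have $s_x\ge2t$, so $h\ge0$. On the other cells of its class we have $c_0\le s_x\le2t-2c_0$, so $h\le0$. Therefore the shift maps $E_z$ into itself.

Let $D=3t^{2/5}$, take $t$ so large that $D\ge A$, and put
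$$E_z'=E_z\cap\{-A<R_t(z)\le D,\ R_{2t}(z)>-A\}.$$
The Cameron–Martin formula gives
$$\mathbb P\big(E_z,\ H-D<R_t(z)\le H+D\big)\ge\mathbb E\Big[1_{E'_z}\exp\Big(-\tfrac12\int_0^{2t}\dot\psi\,dX(z)-\tfrac14\int_0^{2t}\dot\psi^2\Big)\Big].$$
On $E'_z$,
$$\int_0^{2t}\dot\psi\,dX(z)=2\psi(2t)+\frac HtR_t(z)-\dot\psi(2t-)\big(R_{2t}(z)-R_t(z)\big)\le\frac{CHD}t\le C .$$
Also $\int\dot\psi^2\le5$. The expectation is thus at least $c\,\mathbb P(E_z')$.

Take $H=2D,4D,\dots$ up to $\sqrt t$. The events on the left are disjoint, so
$$\sum_z\mathbb P(E_z')\le CD/\sqrt t\to0 .$$
If $\mathcal C$ meets $\{V\ge v\}$, then some $E_z$ occurs. On the event $\Omega_A(\mathcal C)$ of (A1), and outside $\bigcup_zE'_z$, this $z$ has $R_t(z)>D$. By (A4), with high probability $R_t$ varies by at most $1$ on every cell. Let $t\to\infty$ and then $A\to\infty$. ∎

### 3.4 The number of high points

Call $x$ **$t$-good** if
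$$V(x)\ge v,\qquad\min_{s\le t}R_s(x)>-A,\qquad2t^{2/5}\le R_t(x)\le5t .$$

**Lemma 9.** *For all sufficiently large integers $t\le T$ the following hold.*

*(a) The maximal number of $t$-good points of $K$ at mutual distances greater than $2\ell_t$ has expectation at most $C$.*

*(b) With probability at least $1-Ce^{-c\sqrt t}$, every $t$-good $x\in K$ satisfies*
$$\max_{s\le t}\big|R_s(x)-\tfrac stR_t(x)\big|\le t^{3/4}.\tag{9}$$

*Proof.* Let $\mathcal A_t$ be the set of $z$ such that
$$X_t(z)+\sup_{B(z,\ell_t)}V^{>t}\ge v-1,\qquad\min_{s\le t}R_s(z)>-A-1,\qquad t^{2/5}\le R_t(z)\le6t .$$
Write $\mathbb P_z=\mathbb P(\,\cdot\mid z\in\mathcal A_t)$ whenever the conditioning event has positive probability.

*Step 1: the conditional path.* The conditioning involves $\mathcal F_t$ only through the barrier and the endpoint of the path at $z$. So under $\mathbb P_z$, given its endpoint $y$, the process $\rho_s=A+1+R_s(z)$ is a Brownian bridge of variance parameter $2$ conditioned to stay positive. It is therefore the Euclidean norm of a three-dimensional Brownian bridge, from a point of norm $A+1$ to a random point of norm $y$. This gives
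$$\mathbb P_z\Big(\max_{s\le t}\big|R_s(z)-\tfrac stR_t(z)\big|>t^{3/4}-2\Big)\le Ce^{-c\sqrt t}.\tag{10}$$

The bound on the three-dimensional Gaussian density gives
$$\mathbb P_z\big(R_j(z)\le j^{1/10}\big)\le Cj^{3/10}\min(j,t-j)^{-3/2}.$$
The sum over $j_0<j\le t-t^{2/3}$ is $O(j_0^{-1/5}+t^{-1/30})$. For larger $j$, the bridge has standard deviation $O(t^{1/3})$ and a mean of norm at least $ct^{2/5}$. Each such term is $O(e^{-ct^{2/15}})$. Hence, for $j_0$ large and $t>j_0$,
$$\mathbb P_z\big(R_j(z)>j^{1/10}\text{ for all integers }j_0<j\le t\big)\ge\tfrac78 .\tag{11}$$

Let $\Gamma_j(z)$ be the rescaled local gradient defined in (A4). For $s\le t$, the field $X_s(x)$ is the sum of $\int_0^sk((x-z)/\ell_r)\,dX_r(z)$ and a remainder independent of the path at $z$. By integration by parts, the first summand contributes to $\Gamma_j(z)$ at most
$$C\sum_{i\le j}e^{-(j-i)/d}\,\omega_i,$$
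where $\omega_i$ is the oscillation of $X_\cdot(z)$ on $[i-1,i]$.

The $\omega_i$ have uniformly bounded moments under $\mathbb P$. They also do under $\mathbb P_z$, because $y/t$ is bounded. The remainder has the same law under the two measures. So (A4) gives
$$\mathbb E_z\,\Gamma_j(z)^p\le C_p\qquad(j\le t,\ p\ge1).\tag{12}$$

*Step 2: isolation.* For integers $j_0<j\le t$ consider the shell
$$S_j=\{x:\ 3\ell_j\le|x-z|\le3\ell_{j-1}\}.$$
The event $z\in\mathcal A_t$ is determined by $\mathcal F_j$ and by the restriction of $(V^{>j},(X_s-X_j)_{s\ge j})$ to $B(z,\ell_j)$. By (L1) and (L2) it is independent of $V^{>j}|_{S_j}$.

Lemma 7 and (12) now show that, outside $\mathbb P_z$-probability $Cj^{-2}$,
$$\sup_{S_j}V^{>j}<-2j+j^{1/20}\qquad\text{and}\qquad\Gamma_j(z)\le j^{1/20}.$$
On the event in (11), these inequalities imply $\sup_{S_j}V\le-j^{1/10}+10j^{1/20}$.

Choose first $\Gamma_*$ and then $j_0$ large. With $\mathbb P_z$-probability at least $\frac12$ we then have
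$$\Gamma_t(z)\le\Gamma_*,\qquad V(x)<v-1-\Gamma_*\ \text{ whenever }3\ell_t\le|x-z|\le3\ell_{j_0}.$$
Let $\mathcal A'_t$ be the set of $z\in\mathcal A_t$ with these two properties.

Every $z'\in\mathcal A_t'$ lies within $\ell_t$ of a point where $V\ge v-1-\Gamma_*$. So two points of $\mathcal A'_t$ are at distance less than $4\ell_t$ or greater than $2\ell_{j_0}$. Let $K^+$ be the unit neighbourhood of $K$. The volume of $\mathcal A'_t\cap K^+$ is then deterministically at most $Ce^{-t}$. Consequently
$$\int_{K^+}\mathbb P(z\in\mathcal A_t)\,dz\le Ce^{-t}.\tag{13}$$

*Step 3: counting.* Let $x$ be $t$-good, and put
$$\gamma=\ell_t\sup\{\|\nabla X_s(x')\|_1:\ s\le t,\ x'\in B(x,\ell_t)\}.$$
Every $z\in B(x,\ell_t/(1+\gamma))$ satisfies $|X_s(z)-X_s(x)|\le1$ for $s\le t$. Hence $z\in\mathcal A_t$, and also $\Gamma_t(z)\ge\gamma$. It follows that
$$e^t\int_{B(x,\ell_t/(1+\gamma))}1_{\mathcal A_t}(z)\,(1+\Gamma_t(z))^d\,dz\ge1 .$$
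Summing over separated points and using (12) and (13) proves (a).

If $x$ violates (9), all these $z$ satisfy the event in (10). Insert its indicator in the integral and apply the Cauchy–Schwarz inequality under $\mathbb P_z$. This proves (b). ∎

### 3.5 The slope is the same at all scales

**Lemma 10.** *For every $\varepsilon>0$ there is $L$, independent of $T<\infty$, with the following property. With probability at least $1-\varepsilon$, every $x\in K$ with $V(x)\ge v$ satisfies*
$$|X_s(x)/s-X_T(x)/T|\le\varepsilon\qquad\text{for all integers }s\in[L,T].$$

*Proof.* Use (A1), (A4) and Lemma 9(b), choosing first $A$ and then $L$. With probability at least $1-\varepsilon$, the following hold on $K$ for all integers $s\in[L,T]$:

* $R$ stays above $-A$ at all times, and $R_s\le5s$;
* $|X_u-X_s|\le s^{2/3}$ for $u\in[s,s+1]$;
* every $s$-good point satisfies (9) at time $s$.

Let $V(x)\ge v$, and take integers $L\le s\le s'\le\min(2s,T)$. We claim that
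$$|R_s(x)/s-R_{s'}(x)/s'|\le Cs^{-1/4}.$$
If $x$ is $s'$-good, this follows from (9). Otherwise $|R_{s'}(x)|\le Cs^{2/5}$, and it suffices to show that $R_s(x)\le Cs^{3/4}$.

This is clear unless $x$ is $s$-good. In that case let $u\in[s,s')$ be the last integer for which $x$ is $u$-good. Since $x$ is not $(u+1)$-good, $R_u(x)\le Cs^{2/3}$. Now (9) at time $u$ gives the bound.

Sum the claim along $s,2s,4s,\dots,\lfloor T\rfloor$, and use the increment bound between $\lfloor T\rfloor$ and $T$. The total error is at most $CL^{-1/4}$. ∎

## 4. Classification of the limits

**Proposition 11.** *Let $V$ be a landscape of infinite depth. Then either $V\equiv+\infty$ almost surely, or $(X,V)$ has the law of $(X,W_\mu)$ for a unique finite measure $\mu$ on $[0,1]$.*

If $\sup_BV=\infty$ almost surely for every cube $B$, then $V\equiv+\infty$ by upper semicontinuity. Otherwise (8) holds after subtracting a constant from $V$. The family of laws of $(X,W_\mu)$ is stable under adding constants, so we may assume (8).

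### 4.1 Finiteness of the intensity

Let $G_A=\{x:\inf_{s\ge0}R_s(x)>-A\}$ and $S=\{V\ge v\}$. We show that $S$ is almost surely locally finite, and that
$$\mathbb E\,\#(S\cap G_A\cap K)<\infty.\tag{14}$$

For $2^{-m}\le r_0$, consider the closed dyadic cubes $\mathcal C$ of side $2^{-m}$ that meet $K$. Let $N_m$ be the number of them with $\emptyset\ne S\cap\mathcal C\subset G_A$. By Lemma 8 and (A1), with high probability each of these contains a $t$-good point. A fraction at least $2^{-d}$ of them are pairwise disjoint. Applying Lemma 9(a) to $K^+$ and letting $t\to\infty$, we get $\mathbb E N_m\le C$, uniformly in $m$.

On $\Omega_A(K^+)$ we have $\liminf_m N_m\ge\#(S\cap K)$. By Fatou's lemma, and because $A$ is arbitrary, $S$ is locally finite. Local finiteness in turn gives $\liminf_mN_m\ge\#(S\cap G_A\cap K)$ almost surely. A second use of Fatou's lemma proves (14).

### 4.2 Identification of the intensity

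Put
$$N^{v,A}(\varphi)=\sum_{x\in G_A,\ V(x)>v}\varphi(x).$$
Mark each of the countably many points with $V(x)>-\infty$ by $V^{>t}(x)$ and by $I_t(x)=\inf_{s\ge t}(R_s(x)-R_t(x))$. This marked process is stationary and independent of $\mathcal F_t$. Let $\pi_t(a,r)$ be the mean number of points per unit volume with $V^{>t}>a$ and $I_t>-r$. Campbell's formula gives
$$\mathbb E[N^{v,A}(\varphi)\mid\mathcal F_t]=\int\varphi\ 1_{\{\min_{s\le t}R_s>-A\}}\ \pi_t(v-X_t,A+R_t)\,dx .\tag{15}$$

By (14), the following measure on paths is finite:
$$\mathbb Q(F)=\mathbb E\,\#\{x\in[0,1)^d\cap G_A:\ V(x)>0,\ X_\cdot(x)\in F\}.$$
Campbell's formula also shows that, up to time $t$, it has density
$$1_{\{\min_{s\le t}R_s>-A\}}\,\pi_t(-X_t,A+R_t)$$
with respect to the law of $X_\cdot(0)$.

Let $\rho=A+R$. Under $\mathbb Q$, the density of $\rho_s$ given $\rho_t=y$ is therefore $g_s(A,r)g_{t-s}(r,y)/g_t(A,y)$. Here
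$$g_s(a,r)=\frac{e^{-(a^2+r^2)/4s}}{\sqrt{\pi s}}\sinh\frac{ar}{2s}$$
is the heat kernel killed at zero. If $t\to\infty$ and $y/2t\to\lambda$, this conditional density converges to the probability density
$$g_s(A,r)\,e^{-\lambda^2s}\,\frac{\sinh\lambda r}{\sinh\lambda A}.$$
The convergence holds in $L^1$ by Scheffé's lemma. Expressions at $\lambda=0$ are understood by continuity.

By (A1), $\limsup_t\rho_t/2t\le2$ holds $\mathbb Q$-almost everywhere. Take a subsequential limit of the law of $\rho_t/2t$ under $\mathbb Q$. For every $s$, the $\mathbb Q$-density of $\rho_s$ is the corresponding mixture of the densities above, over $\lambda\in[0,2]$.

Under the law of $X_\cdot(0)$, the density of $\rho_s$ killed at zero is $g_s(A,r)e^{r-A-s}$. Dividing the two densities, we obtain a finite measure $\nu_A$ on $[-1,1]$ such that
$$\pi_s(-\xi,A+2s-\xi)=e^{\xi-s}\int e^{-\lambda^2s}\,\frac{\sinh\lambda(A+2s-\xi)}{\lambda}\,\nu_A(d\beta),\qquad\lambda=1-\beta.$$
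This holds for every $s>0$ and almost every $\xi<A+2s$.

Now use (15) with the barrier $A+v>0$, and take $\xi=X_s(x)-v$. In terms of the truncated martingales of (A3),
$$\mathbb E[N^{v,A+v}(\varphi)\mid\mathcal F_s]=e^{-v}\int D^{A+v}_{\beta,s}(\varphi)\,\nu_A(d\beta).$$
The left side is uniformly integrable. The martingale with $\beta=-1$ has positive mean and tends to zero, so $\nu_A(\{-1\})=0$. All the others converge in $L^1$ and have uniformly bounded means.

Put $\mu_A=e^{\lambda A}\nu_A$, and let $K$ contain the support of $\varphi$. Letting $s\to\infty$ gives
$$\mathbb E\Big[\sum_{V(x)>v}\varphi(x)\,\Big|\,X\Big]=\int e^{-\beta v}D_\beta(\varphi)\,\mu_A(d\beta)\qquad\text{on }\Omega_{A+v}(K).\tag{16}$$

By the comparison principle in (A3), $\mu_A=\mu$ does not depend on $A$ once $A$ is large. So (16) holds almost surely. Its left side decreases in $v$, and the same principle gives $e^{-\beta}\mu\le\mu$. Thus $\mu$ is carried by $[0,1]$, and it is unique.

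Finally, take two open sets at positive distance. By (L1) and (L2), the restrictions of $V$ to them are independent given $\mathcal F_t$ for all large $t$. By martingale convergence they are independent given $X$. Since the conditional intensity (16) is locally finite, approximation extends this to disjoint Borel sets.

Given $X$, the points $(x,V(x))$ with $V(x)>v$ therefore form a marked point process with independent increments. It has no fixed atoms, because the $D_\beta$ have no atoms. Such a process is Poisson [20, Chapter 3], and its intensity is (4). This proves Proposition 11. ∎

### 4.3 Proof of Theorem 1 and of formula (5)

Subsequential limits of $(X,V_n)$ exist by compactness of $\mathcal U$. Addition of a continuous function, translation, and restriction to an open set are continuous operations on $\mathcal U$. Hence (L1) and (L2) pass to the limit, and invariance under $\ell_{t_n}\mathbb Z^d$ becomes invariance under $\mathbb R^d$. Proposition 11 applies.

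Conversely, (4) is locally finite for every finite $\mu$, by (A3). By (2), $W_\mu-X_t$ is independent of $\mathcal F_t$. It is stationary and has range $\ell_t$, because its conditional intensity is a local function of the increments of $X$ after time $t$. Let $Y_n$ be an independent copy of $(W_\mu-X_{t_n})(\ell_{t_n}\cdot)$. Then $((X_s)_{s\le t_n},V_n)$ has exactly the law of $((X_s)_{s\le t_n},W_\mu)$. So every $\mu$ occurs.

Under the hypotheses of (5), $W_\mu<\infty$ and $W_\mu$ has no point on $\partial\mathcal C$. Moreover $W_\mu+f$ has a unique maximizer in $\mathcal C$, with a finite value. At such a function the maximum and the maximizer are continuous in the topology of $\mathcal U$. Formula (5) is the law of the highest point of the shifted Poisson process. ∎

## 5. Domains of attraction

### 5.1 Proof of Theorem 2

The landscapes $V_n-m_n$ satisfy (8) with $B=\mathcal D$ and $\delta=\frac12$. By the definition of a median, no subsequential limit is identically $+\infty$ or $-\infty$. So along subsequences
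$$(X,V_n-m_n,x_n)\Rightarrow(X,W_\mu,x_\infty),\qquad\mu\ne0.$$
Since $W_\mu$ has no point on $\partial\mathcal D$, the suprema over $\mathcal D$ converge, and $x_\infty$ maximizes $W_\mu$ on $\mathcal D$.

By (A3), every point of $W_\mu$ has a thickness. Given $X$, the points with thickness in a set $J$ form the Poisson process associated with $\mu|_J$.

Assume the law of large numbers. Apply Lemma 10 with $v=0$, and let first $n$ and then $s$ tend to infinity. We find that $x_\infty$ has thickness $\beta$ almost surely on $\{\sup_{\mathcal D}W_\mu>0\}$.

Suppose that $\mu$ charged the complement of $\{\beta\}$. Then, with positive probability, $\mathcal D$ would contain points of positive height, none of thickness $\beta$. This is a contradiction, so $\mu=c\delta_\beta$. The distribution function
$$\mathbb P\big(\sup_{\mathcal D}W_\mu\le v\big)=\mathbb E\exp\big(-ce^{-\beta v}D_\beta(\mathcal D)\big)$$
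is continuous and strictly increasing. The median condition forces $c=c_\beta$.

Conversely, suppose that $(X,V_n-m_n)\Rightarrow(X,W^{(\beta)})$. Then the centred maximum is tight and $x_\infty$ has thickness $\beta$. Lemma 10, with $v$ arbitrarily negative, gives $X_{t_n}(x_n)/2t_n\to\beta$. ∎

### 5.2 Proof of Theorem 3

Put $Q=\beta+1/\beta$. A *cell* is now a cube $\ell_t(j+\mathcal D)$ with $j\in\mathbb Z^d$. Its *mark* is the supremum of $Y(\cdot/\ell_t)$ on it, and has the law of $Y^*$. By (A1) and (A4), with high probability $|X_t|\le3t$ on all cells meeting $\mathcal D$, and $X_t$ varies by at most $t^{2/3}$ on each.

We need one counting fact.

> **(C)** For $0<b<1$, with high probability $\mathcal D$ contains at least $e^{(1-b^2)t-o(t)}$ cells, at mutual distances greater than $\ell_t$, on which $X_t\ge2bt-o(t)$.

To see this, note that the integral of $e^{bX_t-b^2t}$ over a smaller concentric cube has a positive limit. The contribution of $\{|X_t-2bt|>t^{2/3}\}$ has mean tending to zero. So the complementary set has volume at least $e^{-b^2t-o(t)}$, which gives (C).

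*Sufficiency.* We first show that, for each $\eta>0$, with high probability
$$\sup_{\mathcal D}V_t\ge(Q-\eta)t .$$
If $\beta=1$, use (C) with $b$ close to $1$; some selected cell has a mark above a fixed constant. If $\beta<1$, use $b=\beta$. A mark exceeds $(1/\beta-\beta-\eta/2)t$ with probability $e^{-(1-\beta^2)t+\beta\eta t/2+o(t)}$, so some selected cell has such a mark.

In both cases $\mathbb P(Y^*\ge y)\le C_\eta e^{-\beta y+\eta|y|}$ for all real $y$. For $|b|\le\frac32$, consider the cells whose lower corner has $X_t\in[2bt,2bt+1]$ and whose mark is at least $(Q-2b-2\eta)t$. Their expected number is at most
$$\exp\big(t[1-b^2-\beta(Q-2b)+C\eta+o(1)]\big)=\exp\big(t[-(b-\beta)^2+C\eta+o(1)]\big).$$
Sum over the $O(t)$ unit intervals with $|b-\beta|\ge\varepsilon$, and take $\eta$ small. The maximizer satisfies the law of large numbers, and Theorem 2 applies.

*Necessity.* Suppose that $(X,V_t-m_t)\Rightarrow(X,W^{(\beta)})$. By scaling, $V_{t+1}$ has the law of $X_1+V'_t(\cdot/\ell_1)$, where $V_t'$ is an independent copy of $V_t$. By (2), $V_{t+1}-m_t\Rightarrow W^{(\beta)}+Q$. Hence $m_{t+1}-m_t\to Q$, and $m_t/t\to Q$ along the integers.

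The maximum is at most $m_t$ with probability at least $\frac12$. So (C) forces
$$\mathbb P\big(Y^*\ge(Q-2b+\varepsilon)t\big)\le e^{-(1-b^2)t+o(t)}.$$
Therefore, for $0<b<1$,
$$\liminf_{y\to\infty}\ -y^{-1}\log\mathbb P(Y^*\ge y)\ge\frac{1-b^2}{Q-2b}.$$
If $\beta=1$, letting $b\uparrow1$ completes the proof. If $\beta<1$, the choice $b=\beta$ gives the lower bound $\beta$.

For the matching upper bound, use the converse in Theorem 2. With high probability some cell has $X_t\ge2(\beta-\varepsilon)t$ and a mark at least $(Q-2\beta-\varepsilon)t$. A union bound gives
$$\mathbb P\big(Y^*\ge(Q-2\beta-\varepsilon)t\big)\ge c\,e^{-(1-(\beta-\varepsilon)^2)t}.$$
Let $\varepsilon\to0$ and use $(1-\beta^2)/(Q-2\beta)=\beta$. ∎

## 6. Gibbs measures and the Jacobi ensemble

### 6.1 From measures to maxima: proof of Corollary 4

Given a random measure $N$, take a Poisson process of intensity $N(dx)\,\theta e^{-\theta v}dv$. Let $Y(x)$ be the supremum of the heights of its points above $x$. Then $Y\in\mathcal U$, and $Y$ inherits the invariance and the range of $N$. Moreover
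$$\mathbb P\big(\sup(Y+\theta^{-1}\log\varphi)\le0\mid N\big)=e^{-N(\varphi)}.\tag{17}$$
Given $N$, the maximizer of $Y+f$ is sampled proportionally to $e^{\theta f}N$.

For $0<b<\theta$ we have
$$\mathbb E\,e^{bY^*}=\Gamma(1-b/\theta)\,\mathbb E\,N(\mathcal D)^{b/\theta}.$$
So the hypothesis of Corollary 4 places $Y$ in the first case of Theorem 3. The two conclusions follow from (5) and (17). ∎

### 6.2 Proof of Theorem 5

By iteration, (6) holds for all integer multiples of $t$. Below, $t$ runs through these multiples. Taking $t$ large in (6) shows that $M$ has range $1$.

The field $Y$ built from $M$ as in Section 6.1 has the law of $X_t-Qt+Y'(\cdot/\ell_t)$, with $Y'$ an independent copy. By Theorem 1, $Y$ has the law of $W_\mu$ for some $\mu\ne0$. By (2), it then also has the law of $W_{\mu_t}$, where
$$\mu_t(d\beta)=e^{(1+\beta^2-\beta Q)t}\mu(d\beta).$$

Let $t\to\infty$. If $\mu$ charged the set where the exponent is positive, the maximum on $\mathcal D$ would tend to $+\infty$. The part where the exponent is negative disappears in the limit. Hence $Q=\beta+1/\beta$ for some $\beta\in(0,1]$, and $Y$ has the law of $W_{c\delta_\beta}$ with $c>0$. Formula (17) gives (7).

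It remains to show that $\beta\le\theta$. Apply (7) to $M'$ and use (2). For $u\ge0$,
$$\mathbb E\Big[\exp\Big(-u\int\varphi\, e^{\theta(X_t-Qt)}M'(dx/\ell_t)\Big)\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[e^{-cu^{\beta/\theta}D_\beta(\varphi^{\beta/\theta})}\,\Big|\,\mathcal F_t\Big].$$
The left side is convex in $u$. Letting $t\to\infty$ shows that $u\mapsto e^{-Cu^{\beta/\theta}}$ is convex for some $C>0$. This forces $\beta\le\theta$.

Conversely, if $\beta=\theta$ then (7) is the Laplace functional of $cD_\beta$. If $\beta<\theta$, it is that of a $(\beta/\theta)$-stable completely random measure directed by $D_\beta$. Both satisfy (6), by (2). ∎

### 6.3 Proof of Corollary 6

Put $a=\beta\bar a$ and $b=\beta\bar b$. Apply (5) conditionally on $X^-$. The limit law of the position is $\mathbb E\nu$, where $\nu$ is the probability measure on $[0,1]$ proportional to $x^a(1-x)^be^{\beta X^-}D_\beta$.

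Let $\nu_t$ be the probability measure proportional to $x^a(1-x)^be^{\beta U_t}dx$. Then $\nu_t\Rightarrow\nu$; for $\beta=1$ this follows from Corollary 4. We identify the moments by the integration by parts that Aomoto [21] used for the Selberg integral.

Let $p_1\ge\dots\ge p_r\ge1$, and put $F=(1-x_1)x_1^{p_1}\cdots x_r^{p_r}$. Let $F^{(1j)}$ be $F$ with $x_1$ and $x_j$ exchanged, and put
$$\Delta_jF=\frac{F-F^{(1j)}}{x_1-x_j}.$$
Consider the Jacobi law with $\kappa>0$, $a,b\ge0$ and $n>r$. Integration by parts in $x_1$, followed by symmetrization, gives
$$\Big\langle\partial_1F+\Big(\frac a{x_1}-\frac b{1-x_1}\Big)F+\kappa\sum_{j=2}^r\Delta_jF+\kappa(n-r)\Delta_{r+1}F\Big\rangle=0.\tag{18}$$

We claim that (18) also holds for the averaged law of independent samples from $\nu$, with $\kappa=-\beta^2$ and $n=0$. Write $\langle\cdot\rangle_t$ for the averaged law of independent samples from $\nu_t$. Integration by parts in $x_1$ produces the first two terms of (18), together with $\beta\langle FU_t'(x_1)\rangle_t$. By Gaussian integration by parts, this last term equals
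$$\beta^2\Big\langle F\Big(\sum_{j=2}^rC_t(x_1-x_j)-r\,C_t(x_1-x_{r+1})\Big)\Big\rangle_t,\qquad C_t(u)=-\frac{2\,(1-k(e^tu))}{u}.$$
Exchangeability replaces $F\,C_t(x_1-x_j)$ by $-(1-k(e^t(x_1-x_j)))\Delta_jF$. The terms containing $k$ vanish in the limit, since $\Delta_jF$ is bounded and $\nu$ has no atoms. This proves the claim.

Order partitions first by size and then lexicographically. Equation (18) expresses $\langle x_1^{p_1}\cdots x_r^{p_r}\rangle$ through earlier moments. Its own coefficient is, up to sign,
$$p_1+1+a+b+2\kappa(n-r)+\kappa\sum_{j=2}^r\epsilon_j,$$
where $\epsilon_j=1$ if $p_j=p_1$ and $\epsilon_j=2$ otherwise.

This coefficient is positive for the Jacobi law. It is also positive at $(\kappa,n)=(-\beta^2,0)$. So the recursion defines rational functions that are regular at that point and equal the Jacobi moments for all large integers $n$. Taking $r=1$ identifies the moments of $\mathbb E\nu$ with $\mathsf M_p(-\beta^2,a,b,0)$. ∎

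## 7. Discussion and conclusions

For the models (3), the only trace of the microscopic structure in a non-degenerate limit is a finite measure on $[0,1]$. When the thickness of the maximizer obeys a law of large numbers with a positive limit, this measure is a point mass. The position of the maximum then has the law of one averaged Gibbs measure. The frozen law predicted in [3] is the endpoint of this family, and Theorem 3 gives its exact domain of attraction among fixed microscopic laws.

Three things are not proved here. We do not compute the centring $m_n$, which depends on the microscopic field. We use a compactly supported kernel, so the particular regularization $B_0^{(\eta)}$ of [3] is not covered. Finally, the GUE characteristic polynomial is not of the form (3), and we make no claim about Prediction 1 of [3]. Proposition 11 requires (L1)–(L3) only of a limit, so it applies to any model for which these three properties can be established asymptotically.

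## Appendix A: Gaussian facts used in the text

**(A1)** For compact $K$, almost surely $\inf_{t\ge0}\inf_KR_t>-\infty$ [19]. Thus the events
$$\Omega_A(K)=\Big\{\inf_{t\ge0}\inf_KR_t>-A\Big\}$$
increase to an event of full probability. Applied to $-X$, this gives $\sup_KR_t\le4t+O(1)$ almost surely.

**(A2)** The variables $\sup_{\mathcal D}X_t-2t+\frac32\log t$ are tight [5, Theorem 1.1]. We use only a consequence, obtained by scaling: on any fixed cube, $\sup X_t\ge2t-2\log t$ with high probability.

**(A3)** The following facts are from [22, 19].

* The martingale $e^{\beta X_t-\beta^2t}dx$ is uniformly integrable on compact sets for $|\beta|<1$, and tends to zero for $|\beta|\ge1$.
* For $-1<\beta\le1$, the limit $D_\beta$ exists almost surely, has full support, and has no atoms.
* With $\lambda=1-\beta$, the truncated martingale
$$D^A_{\beta,t}(dx)=\frac{\sinh\lambda(A+R_t)}{\lambda}\,e^{X_t-t-\lambda^2t}\,1_{\{\min_{s\le t}R_s>-A\}}\,dx$$
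is uniformly integrable for $\beta=1$.

We record the consequences that we use. The mean of $D^A_{\beta,t}$ is $\lambda^{-1}\sinh(\lambda A)\,dx$. For $\beta<1$ it is bounded by a multiple of $e^{\beta X_t-\beta^2t}dx$. So it is uniformly integrable for $|\beta|<1$, and tends to zero for $\beta=-1$.

Expanding the hyperbolic sine shows that, on $\Omega_A(K)$, its limit inside $K$ is $e^{\lambda A}D_\beta$. Hence $\mathbb E[D_\beta(dx);\Omega_A(K)]\le A\,dx$ there. In particular, for finite $\mu$ the measure $\int D_\beta\,\mu(d\beta)$ is almost surely locally finite and does not charge a given Lebesgue null set.

Under the change of measure defined by $D^A_{\beta,t}$, the process $A+R_t(x)$ is a Brownian motion with drift $2\lambda$ conditioned to stay positive. For $\lambda=0$ it is a multiple of a three-dimensional Bessel process. By uniform integrability, $D_\beta$ is therefore carried by points of thickness $\beta$.

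It follows that the image of $\int D_\beta|_G\,\mu(d\beta)$ under the thickness map is $D_\beta(G)\mu(d\beta)$. This gives the **comparison principle** for finite measures $\mu,\mu'$ on $(-1,1]$: if, with positive probability, $\int D_\beta\,d\mu\le\int D_\beta\,d\mu'$ as measures on a fixed open cube $G$, then $\mu\le\mu'$.

**(A4)** Define
$$\Gamma_t(z)=\ell_t\sup\{\|\nabla X_s(x)\|_1:\ s\le t,\ |x-z|\le9\ell_t\}.$$
For each nonzero multi-index $\alpha$, the process $(\ell_t^{|\alpha|}\partial^\alpha X_s(x))_{s\le t}$ is a Gaussian martingale whose variance is bounded uniformly in $t$. The inequalities of Doob and Sobolev give
$$\|\Gamma_t(z)\|_{L^p}\le C\sqrt p .$$
By scaling, the supremum of $|X_u-X_t|$ over $[t,t+1]\times B(z,\ell_t)$ also has Gaussian tails, uniformly in $t$ and $z$. A union bound over $O(e^t)$ cubes shows that, outside probability $Ce^{-ct^{4/3}}$,
$$\sup_K\Gamma_t\le t^{2/3}\qquad\text{and}\qquad\sup_{t\le u\le t+1}\sup_K|X_u-X_t|\le t^{2/3}.$$
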